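# ROBUST STABILITY OF NASH EQUILIBRIA: AN EXACT SMALL-GAIN THEOREM FOR RATIONAL-CONSISTENT EXPECTATIONS AND ITS SEMIDEFINITE TESTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study best-reply dynamics with uncertain inertia, delays and expectations, in games with closed convex action sets and best replies of closed graph. We prove that a Nash equilibrium is robustly globally asymptotically stable under all rational-consistent expectations if and only if the game admits gains that satisfy the cyclic small-gain condition. This removes the gain margin and the hierarchy of players assumed by Karafyllis, Jiang and Athanasiou, and supplies the converse. For games with finitely described directional bounds on the best replies, stability of the whole class is governed by a single number. A polynomial-time test can lose any fixed factor above $\sqrt{\pi/2}$ in this number, and no factor below $\sqrt{\pi/2}$ is possible unless P = NP. For multi-market Cournot oligopoly with an interior equilibrium, we obtain an exact convex test.

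## 1. Introduction

Karafyllis, Jiang and Athanasiou [11] showed that a cyclic small-gain condition makes a Nash equilibrium globally asymptotically stable, whichever consistent backward-looking expectations the players hold. Their theorem raises three questions.

1. Is the condition necessary?
   It is stated as a sufficient condition, and every gain must first be enlarged by a margin $\omega>1$.

2. May all players have rational expectations?
   In [11, Theorem 4.2] the players are arranged in a hierarchy, so that two players never anticipate each other's current actions.

3. How are the gains to be found?
   A game admits many gains, and a poor choice may fail to reveal stability. When actions are vectors, the norms of the interaction matrices are in general a poor choice.

They lead to the following problem:

"Which games are robustly stable, and how accurately can an efficient procedure recognize them?"

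Our answers are the following.

- For closed convex action sets and best replies of closed graph, the cyclic condition without margin is **necessary and sufficient** for robust stability under rational-consistent expectations, with no hierarchy (Theorem 3.1). Bounded solutions with forward-looking expectations are covered too. In the absence of inertia, we find the exact worst-case transient. For purely backward-looking expectations, the equivalence persists if the best replies are bounded or there are two players (Corollary 3.2).

- For classes of nonlinear games given by finite lists of matrix bounds, all members are robustly stable exactly when a number $\mu$ is less than one (Theorem 4.1). One system of linear matrix inequalities determines $\mu$ within the factor $\sqrt2$, in all dimensions and for any number of players (Theorem 4.2).

- For these classes, the threshold for polynomial-time tests is **exactly $\sqrt{\pi/2}$**, unless P = NP (Theorem 4.3).

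The closest work to the first result is the theory of gain operators and paths of decay [8,16], in the form given by Kawan [12]. For continuous operators on finite networks, he characterizes paths of strict decay by a bounded invertibility property of an enlarged operator. Condition (d) of Theorem 3.1 is that property without the enlargement, and our path construction borrows his iteration. We show that neither continuity nor a margin is needed, and that stability of the given game forces the property. For scalar linear iterations, exact conditions go back to Chazan and Miranker [7]. Convergence proofs by nested sets go back to Bertsekas [5].

For vector actions, the standard tests replace each interaction block by its norm [8,17]. With Euclidean norms this can lose a factor $\sqrt{n-1}$ for $n$ players (Section 2). For fixed weights on the players, our test is a structured matrix cube problem, for which the general theory [3,4] gives the factor $\pi/2$. When the bounds are isotropic, the factor $\sqrt{\pi/2}$ comes from the little Grothendieck inequality [9,14]. Reaching it for general bounds requires a further rounding argument (Lemma A.3), which uses moment relaxations [13] and the idea of reweighting from [1,2]. The matching lower bound is a reduction from a theorem of Briët, Regev and Saket [6].

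Section 2 introduces the model through the Cournot game. Section 3 treats general games, Section 4 treats the tests, and Section 5 concludes. The longer proofs are in the Appendix.

**Notations**

∗ $|x|$ is the Euclidean norm. $A'$, $\|A\|$ and $\|A\|_F$ are the transpose, spectral norm and Frobenius norm of $A$. $\Pr_U$ is the projection on a closed convex set $U$.

∗ For vectors, $s\le u$ and $s\ll u$ are the weak and strict inequalities in every component. The symbols $\vee,\wedge$ denote componentwise maximum and minimum, and $\mathbf 1=(1,\dots,1)'$.

∗ $\mathcal N$ is the class of continuous non-decreasing $\gamma:\mathbb R_+\to\mathbb R_+$ with $\gamma(0)=0$. Its strictly increasing unbounded members form $\mathcal K_\infty$.

∗ An operator $G$ on $\mathbb R^n_+$ is monotone if it preserves $\le$, and u.s.c. if its components are upper semicontinuous. Its $k$-th iterate is $G^{(k)}$.

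∗ $\mathcal D$ is the set of positive semidefinite symmetric matrices of trace one, of the order required by the context.

∗ $q_{-i}$ is the profile $q$ without its $i$-th component. Throughout, $n\ge2$.

## 2. Dynamic Cournot Oligopoly with Several Markets

Firm $i=1,\dots,n$ sells $q_{im}\in[0,Q_{im}]$ in each market $m$ of a finite set $M_i$. Its action $q_i=(q_{im})_{m\in M_i}$ lies in a box $S_i$, and its payoff is

$$\pi_i=\sum_{m\in M_i}\Big[b_m\Big(a_m-\sum_{j:\,m\in M_j}q_{jm}\Big)q_{im}-c_{im}q_{im}-\tfrac12K_{im}q_{im}^2\Big],\tag{2.1}$$

where $b_m>0$ and $2b_m+K_{im}>0$. With $R_{im}=b_m/(2b_m+K_{im})$, the best reply $f_i$ has components

$$f_{im}(q_{-i})=\Pr\nolimits_{[0,Q_{im}]}\Big(\frac{a_mb_m-c_{im}}{2b_m+K_{im}}-R_{im}\sum_{j\ne i:\,m\in M_j}q_{jm}\Big).\tag{2.2}$$

By Brouwer's theorem there is an equilibrium $q^*\in S=S_1\times\dots\times S_n$.

We use the dynamics of [11], written so as to allow set-valued best replies later. Fix parameters $0\le\Theta<1$ and $0<r\le T$. For $t>0$,

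$$q_i(t)\in\theta_i(t)\Pr\nolimits_{S_i}\big(q_i(t-\tau_i(t))\big)+(1-\theta_i(t))\,f_i\big((q^{\exp}_{ij}(t))_{j\ne i}\big).\tag{2.3}$$

Here $\theta_i(t)\in[0,\Theta]$ and $\tau_i(t)\in[r,T]$ are arbitrary. The expectations $q^{\exp}_{ij}(t)\in S_j$ need only be consistent with play on a window $W(t)$:

$$|q^{\exp}_{ij}(t)-q_j^*|\le\sup_{\tau\in W(t)}|q_j(\tau)-q_j^*|.\tag{2.4}$$

**Definition 2.1:** *A solution is a function $q$ on $[-T,\infty)$, bounded on bounded intervals, that satisfies (2.3), (2.4) for some $\theta_i,\tau_i,q_{ij}^{\exp}$. It is of class*

- *B (backward-looking) if $W(t)=[t-T,t-r]$;*
- *R (rational-consistent) if $W(t)=[t-T,t]$;*
- *F (forward-looking) if $W(t)=[t-T,\infty)$ and $q$ is bounded.*

*Put $\|q\|_0=\max_i\sup_{[-T,0]}|q_i-q_i^*|$. Let $\beta(b,t)$ be the supremum of $|q_i(t')-q_i^*|$ over all $i$, all $t'\ge t$ and all solutions of a given class with $\|q\|_0\le b$. We call $q^*$ Robustly Globally Asymptotically Stable (RGAS) for that class if*

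$$\beta(b,0)<\infty\ \text{ and }\ \lim_{t\to\infty}\beta(b,t)=0\ \text{ for all } b,\qquad \lim_{b\to0}\beta(b,0)=0.$$

Class B is the model of [11, Theorem 3.1]. Class R contains class B and all the hierarchical models of [11, Theorem 4.2].

**Theorem 2.2:** *Suppose that there are positive numbers $s_i,w_{ij}$ with*

$$\sum_{j\ne i}w_{ij}+R_{im}^2\sum_{j\ne i:\,m\in M_j}\frac{s_j^2}{w_{ij}}<2s_i\qquad\text{for all } i \text{ and } m\in M_i.\tag{2.5}$$

*Then $q^*$ is RGAS for all three classes and all $(\Theta,r,T)$. If there are no such numbers and $q^*$ is interior to $S$, then $q^*$ is not RGAS for any class or any $(\Theta,r,T)$.*

**Remarks and Examples**

**a)** Conditions (2.5) are jointly convex in $(s,w)$. For one market they reduce to $R_i\sum_{j\neq i}s_j<s_i$, which is solvable exactly when $\sum_iR_i/(1+R_i)<1$. This is the spectral condition of [7].

**b)** Let there be one market for each pair of firms, and let $K_{im}=0$. By symmetry, convexity and homogeneity we may take $s_i=1$ and $w_{ij}=w$. Then (2.5) becomes $\frac12\sqrt{n-1}<1$. The test based on the norms of the blocks requires $\frac12(n-1)<1$.

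## 3. The General Case of Dynamic Games

Let $S_i\subseteq\mathbb R^{k_i}$ be closed and convex, let the best-reply sets $f_i(q_{-i})\subseteq S_i$ be non-empty, and let $q_i^*\in f_i(q^*_{-i})$ for all $i$. We keep (2.3), (2.4) and Definition 2.1. The graphs of the $f_i$ are closed whenever the payoffs are continuous.

Functions $\gamma_{ij}\in\mathcal N$ are *gains* of the game if

$$|y-q_i^*|\le\max_{j\ne i}\gamma_{ij}(|q_j-q_j^*|)\qquad\text{for all } i,\ q\in S,\ y\in f_i(q_{-i}).\tag{3.1}$$

The cyclic small-gain condition requires, for all distinct $i_1,\dots,i_l$ with $l\ge2$,

$$(\gamma_{i_1i_2}\circ\gamma_{i_2i_3}\circ\dots\circ\gamma_{i_li_1})(\rho)<\rho\qquad\text{for all }\rho>0.\tag{3.2}$$

We also introduce an operator that involves no choice of gains:

$$\Gamma_i(s)=\sup\big\{|y-q_i^*|:\ q\in S,\ y\in f_i(q_{-i}),\ |q_j-q_j^*|\le s_j\ \text{ for } j\ne i\big\}\in[0,\infty].\tag{3.3}$$

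For $b\ge0$, put

$$Z(b)=\{s\in\mathbb R^n_+:\ s\le b\mathbf 1\vee\Gamma(s)\}.\tag{3.4}$$

The vectors in $Z(b)$ describe self-fulfilling deviations. Each component is justified either by a history of size $b$ or by a best reply to the other components.

**Theorem 3.1:** *Consider the following statements.*

*(a) The game has gains satisfying (3.2).*

*(b) $q^*$ is RGAS for each of the classes B, R, F and all $(\Theta,r,T)$.*

*(c) $q^*$ is RGAS for class R or for class F, for at least one $(\Theta,r,T)$.*

*(d) $Z(0)=\{0\}$, and $Z(b)$ is bounded for every $b>0$.*

*Statement (a) always implies (b). If the $f_i$ have closed graphs, the four statements are equivalent.*

*Suppose that the graphs are closed and the statements hold. Then $Z(b)$ has a greatest element $p(b)$. With $\Gamma_\Theta(s)=\Theta s+(1-\Theta)\Gamma(s)$, every solution of class B, R or F with $\|q\|_0\le b$ satisfies*

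$$|q_i(t)-q_i^*|\le\big[\Gamma_\Theta^{(k+1)}(p(b))\big]_i\qquad\text{for } t>kT,\quad k=0,1,\dots\tag{3.5}$$

*If $\Theta=0$, a single solution of class R attains equality for all $i$, all $k$ and all $t\in(kT,(k+1)T]$.*

In [11], condition (3.2) is imposed on the larger functions $\omega\gamma_{ij}(\omega\rho)$. Hence Theorems 3.1 and 4.2 of [11] both follow from (a)⇒(b). Statement (b) also gives uniqueness of the equilibrium, since a second one would be a constant solution.

**Corollary 3.2:** *Let the $f_i$ have closed graphs. Suppose that $n=2$, or that every $f_i$ has bounded range. Then (a)–(d) hold if and only if $q^*$ is RGAS for class B for at least one $(\Theta,r,T)$.*

The hierarchy in [11] serves to construct solutions. For convex-valued best replies, the small-gain condition can do this instead. The next result allows $q_{ij}^{\exp}(t)=q_j(t)$ for any set of pairs $(i,j)$, which may vary with time.

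**Proposition 3.3:** *Let the $f_i$ have closed graphs and convex values, and let (a) hold. Suppose that each $q^{\exp}_{ij}(t)\in S_j$ is a given function of $t$, of $q|_{[t-T,t-r]}$ and of $q(t)\in S$. Suppose that it is continuous in $q(t)$ and always satisfies (2.4) with $W(t)=[t-T,t-r]\cup\{t\}$. Then (2.3) has a solution of class R for every bounded history and all $\theta_i,\tau_i$.*

**Proof:** Let $b=\|q\|_0$ and $U=\{q\in S:|q_i-q_i^*|\le p_i(b)\text{ for all }i\}$. This set is compact and convex, and $b\mathbf 1\vee\Gamma(p(b))=p(b)$ by Lemma A.1. Suppose that $q$ has been defined on $(0,kr]$ with values in $U$, and let $t\in(kr,(k+1)r]$. As a function of $q(t)$, the right side of (2.3) maps $U$ into $U$, with closed graph and non-empty convex values. Kakutani's theorem provides $q(t)\in U$. Induction on $k\geq 0$ finishes the proof. ◁

We do not assert uniqueness of solutions. Estimate (3.5) holds for all of them.

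**Remarks and Examples**

**a)** The margin in [11] excludes stable games. Take $S_i=\mathbb R$, $f_1=\tanh q_2$ and $f_2=\tanh q_1$. Then (a) holds. Every choice of gains dominates $\tanh$, so none tolerates a margin $\omega>1$.

**b)** Corollary 3.2 fails for three players with unbounded best replies. In fact, no condition independent of $(\Theta,r,T)$ can then characterize RGAS for class B. Our example is in the spirit of [16]. Let $S_i=\mathbb R$, $q^*=0$ and

$$f_1=h(q_2,q_3),\qquad f_2=h(q_1,q_3),\qquad f_3=0,\qquad h(u,w)=|u|\min\{2,|uw|\}.$$

We claim that $q^*$ is RGAS for class B exactly when $2^{T/r}\Theta<1$.

For $t>0$, solutions satisfy $|q_3(t)|\le b\,\Theta^{t/T}$ and $|q_1(t)|,|q_2(t)|\le b\,2^{1+t/r}$. If $2^{T/r}\Theta<1$, the product $|uw|$ of the expectations is therefore below $1/2$ after a time that is non-decreasing in $b$. From then on, the bound on $|q_1|,|q_2|$ contracts by $(1+\Theta)/2$ in each period $T$. If $2^{T/r}\Theta\ge1$, then $q_1=q_2=2^{1+t/r}$, $q_3=2\Theta^{t/T}$ is a solution, with expectations equal to the actions at time $t-r$.

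**c)** The converse in Theorem 3.1 needs closed graphs. Let $n=2$, $S_i=\mathbb R$, and let $f_i(q_j)$ be $1$ for $|q_j|>1$ and $0$ otherwise. Then (c) holds for $q^*=0$ and $\Theta=0$. However, all gains satisfy $\gamma_{ij}(1)\ge1$.

## 4. Testing the Small-Gain Condition

Suppose that each player $i$ has a finite non-empty list $\mathcal A_i$ of tuples $(H,(A_j)_{j\ne i})$. In a tuple, $H$ is symmetric positive definite of some order $d$, and $A_j\in\mathbb R^{d\times k_j}$. We consider all games that satisfy the following hypothesis.

**(S)** *For all $i$, $q\in S$ and $y\in f_i(q_{-i})$,*

$$|y-q_i^*|\le\max_{\mathcal A_i}\ \max_{|v|=1}\ \frac{\sum_{j\ne i}v'A_j(q_j-q_j^*)}{v'Hv}.$$

Here are two examples.

1) *Projected affine games*, with $f_i(q_{-i})=\Pr_{S_i}(a_i+\sum_{j\ne i}A_{ij}q_j)$. Since projections are non-expansive, (S) holds with the single tuple $(I,(A_{ij})_j)$. This covers Section 2, and all unconstrained quadratic games whose payoffs are strictly concave in the own action.

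2) *Smooth concave games with arbitrary closed convex constraints.* Let $\pi_i$ be $C^2$, and let $(-\nabla^2_{ii}\pi_i,(\nabla^2_{ij}\pi_i)_j)$ lie in the convex hull of $\mathcal A_i$ throughout $S$. With $x=y-q_i^*$, optimality gives $x'(\nabla_i\pi_i(y,q_{-i})-\nabla_i\pi_i(q^*))\ge0$. Integration along the segment gives $x'Hx\le\sum_jx'A_j(q_j-q_j^*)$ for a tuple in the convex hull, hence for a tuple in $\mathcal A_i$. If $x\ne0$, take $v=x/|x|$ to obtain (S).

Define

$$L_i(s)=\max_{\mathcal A_i}\max_{|v|=1}\frac{\sum_{j\ne i}s_j|A_j'v|}{v'Hv},\qquad \mu=\inf\{\lambda>0:\ L(s)\le\lambda s\text{ for some }s\gg0\}.\tag{4.1}$$

**Theorem 4.1:** *If $\mu<1$, every game satisfying (S) has properties (a) and (b) of Theorem 3.1, with linear gains. If $\mu\ge1$, there is a game with linear best replies satisfying (S) whose equilibrium is not RGAS for any class or any $(\Theta,r,T)$. The same failure occurs in every projected affine game that has $\mu\geq1$ and an interior equilibrium.*

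To estimate $\mu$, let $\nu$ be the infimum of all $\lambda>0$ for which the inequalities

$$\sum_{j\ne i}\big(w_jI+z_jA_jA_j'\big)\prec2\lambda s_iH,\qquad\begin{pmatrix}w_j&s_j\\ s_j&z_j\end{pmatrix}\succ0\quad(j\ne i)\tag{4.2}$$

can be satisfied for all $i$ and all tuples in $\mathcal A_i$. The vector $s\gg0$ is common to all of them, while each tuple has its own $w_j,z_j$. For fixed $\lambda$, (4.2) is linear in all unknowns.

Let $u$ be uniformly distributed on the unit sphere of $\mathbb R^d$, and put $\kappa_d=(\sqrt d\,\mathbb E|u_1|)^{-1}$. Thus $\kappa_1=1$, $\kappa_2=\pi/\sqrt8$ and $\kappa_3=2/\sqrt3$. For a standard Gaussian vector $g\in\mathbb R^d$, we have $\kappa_d=\sqrt{\pi/2}\;\mathbb E|g|/\sqrt d<\sqrt{\pi/2}$.

**Theorem 4.2:** *(i) We always have $\mu\le\nu\le\sqrt2\,\mu$. Moreover, $\nu$ is at most the spectral radius of the matrix $N$ with $N_{ii}=0$ and $N_{ij}=\max_{\mathcal A_i}\|A_j\|/\lambda_{\min}(H)$.*

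*(ii) If every $H$ is an identity matrix of order at most $d$, then $\nu\le\kappa_d\,\mu$. The constant is optimal for each $d$.*

*(iii) Suppose that in each tuple either $H$ and the matrices $A_jA_j'$ all commute, or $H=I$ and at most two $A_j$ are non-zero. Then $\nu=\mu$.*

A *test with loss $c\ge1$* is an algorithm that takes lists with rational entries, accepts whenever $\mu<1/c$, and rejects whenever $\mu\ge1$. Acceptance certifies robust stability of every game satisfying (S).

**Theorem 4.3:** *For each fixed $c>\sqrt{\pi/2}$, there is a deterministic polynomial-time test with loss $c$. For $c<\sqrt{\pi/2}$ there is none unless P = NP, even for unconstrained quadratic potential games with the lists of Example 1.*

The degree of the running time grows rapidly as $c$ approaches $\sqrt{\pi/2}$, so (4.2) is the test to use in practice. In the lower bound, both the number of players and the dimension of the actions are part of the input.

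## 5. Conclusions

For closed convex action sets and best replies of closed graph, the cyclic small-gain condition characterizes robust stability under rational-consistent expectations. Stability for one choice of inertia and memory then implies stability for every choice. For classes described by (S), the condition can be tested efficiently up to a universal factor, whose threshold is $\sqrt{\pi/2}$ unless P = NP. We have not determined the worst ratio $\nu/\mu$ for general $H$. By Theorem 4.2, it lies between $\sqrt{\pi/2}$ and $\sqrt2$.

## Appendix

For $G:\mathbb R^n_+\to\mathbb R_+^n$, write $G^b(s)=b\mathbf 1\vee G(s)$ and $Z_G(b)=\{s:s\le G^b(s)\}$. Call $G$ *admissible* if it is monotone and u.s.c., $Z_G(0)=\{0\}$, and every $Z_G(b)$ is bounded.

**Lemma A.1:** *Let $G$ be admissible. Then $Z_G(b)$ has a greatest element $p(b)$, with $p(b)=G^b(p(b))$ and $p(b)\to0$ as $b\to0$. If moreover $\Gamma\le G$, then statement (b) holds, and so does (3.5) with $G$ in place of $\Gamma$.*

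**Proof:** Let $p=p(b)$ be the componentwise supremum of $Z_G(b)$. Monotonicity gives $p\le G^b(p)$, and then $G^b(p)\in Z_G(b)$. Hence $p=G^b(p)$. As $b\downarrow0$, $p(b)$ decreases to a limit. By upper semicontinuity this limit lies in $Z_G(0)$, so it is zero.

Take a solution with $\|q\|_0\le b$. Let $t_1>0$ be arbitrary for classes B and R, and let $t_1=\infty$ for class F. Put

$$m_i=\max\Big\{b,\ \sup_{-T\le t\le t_1}|q_i(t)-q_i^*|\Big\}<\infty.$$

For $0<t\le t_1$, (2.3) and (2.4) give

$$|q_i(t)-q_i^*|\le\theta_i(t)m_i+(1-\theta_i(t))G_i(m).\tag{A.1}$$

If $G_i(m)<m_i$, the right side is at most $\Theta m_i+(1-\Theta)G_i(m)<m_i$, which forces $m_i=b$. Thus $m\in Z_G(b)$. Consequently $p$ bounds the deviations for all $t\ge-T$.

Let $p^0=p$ and $p^{k+1}=\Theta p^k+(1-\Theta)G(p^k)$. Since $G(p^0)\le p^0$, induction gives $G(p^k)\le p^{k+1}\le p^k$. Suppose that $p^k$ bounds the deviations for $t>(k-1)T$. Then (A.1) holds with $p^k$ in place of $m$ for $t>kT$, so $p^{k+1}$ bounds the deviations there. This proves (3.5).

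Finally, the limit of $p^k$ satisfies $p^\infty=\lim G(p^k)\le G(p^\infty)$, so it is zero. The three requirements of RGAS follow. ◁

**Lemma A.2:** *If $G$ is admissible, there are $\sigma_1,\dots,\sigma_n\in\mathcal K_\infty$ with $G(\sigma(\rho))\ll\sigma(\rho)$ for all $\rho>0$.*

**Proof:** The sets $\Omega_b=\{s:G^b(s)\ll s\}$ are open and decrease as $b$ increases. By monotonicity, $\Omega_0$ is closed under $\wedge$.

*Step 1: $\Omega_b$ is non-empty.* Let $u=p(b)+\mathbf 1$. By Tarski's theorem, the monotone map $s\mapsto u\wedge(G^b(s)+\varepsilon\mathbf 1)$ has a fixed point $s^\varepsilon\in[0,u]$. Every cluster point of $s^\varepsilon$ as $\varepsilon\downarrow0$ lies in $Z_G(b)$. Hence $s^\varepsilon\ll u$ for small $\varepsilon>0$, and then $s^\varepsilon=G^b(s^\varepsilon)+\varepsilon\mathbf 1$.

*Step 2: descent.* Given $z^0\in\Omega_b$, put $z^{l+1}=\frac12(z^l+G^b(z^l))$. If $z^l\in\Omega_b$ and $z^{l+1}\le s\le z^l$, then

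$$G^b(s)\le G^b(z^l)\ll z^{l+1}\le s.$$

So the polygon through the $z^l$ decreases and stays in $\Omega_b$. Its limit lies in $Z_G(b)$ and is therefore at most $p(b)$.

*Step 3: gluing.* By Lemma A.1, we can choose $b_k>0$ for $k\in\mathbb Z$ with $p(b_k)\ll b_{k+1}\mathbf 1$, tending to $0$ as $k\to-\infty$ and to $\infty$ as $k\to\infty$. Run Step 2 with $b=b_k$, starting in $\Omega_{b_{k+2}}$. After finitely many steps it reaches a point $y^k$ with $b_k\mathbf 1\ll y^k\ll b_{k+1}\mathbf 1$.

Reversing this polygon gives a continuous non-decreasing path $P_k:[0,1]\to\Omega_0$ with $P_k(0)=y^k$ and $P_k(1)\gg b_{k+2}\mathbf 1\gg y^{k+1}$. Hence $P_k\wedge y^{k+1}$ joins $y^k$ to $y^{k+1}$ inside $\Omega_0$. By compactness, for small $\varepsilon_k>0$ so does

$$t\mapsto(1-\varepsilon_k)\big(P_k(t)\wedge y^{k+1}\big)+\varepsilon_k\big((1-t)y^k+ty^{k+1}\big).$$

This path increases strictly in every component. Parametrize it by $[2^k,2^{k+1}]$, concatenate over $k$, and set $\sigma(0)=0$. ◁

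**Proof of Theorem 3.1:** *(a)⇒(b).* The operator $G_i(s)=\max_{j\ne i}\gamma_{ij}(s_j)$ is continuous and monotone, and $\Gamma\le G$. Let $s\in Z_G(b)$ and $s_i>b$. Then $s_i\le\gamma_{ij}(s_j)$ for some $j\neq i$. Repeat this step as long as the current component exceeds $b$. By (3.2), no index can recur. So $s_i$ is bounded by a composition of at most $n-1$ gains, evaluated at $b$. This bound is finite, and it is zero if $b=0$. Hence $G$ is admissible and Lemma A.1 applies.

The implication (b)⇒(c) is trivial. Assume from now on that the graphs are closed. If $\Gamma$ is finite, maximizing sequences in (3.3) are bounded, uniformly for bounded $s$. Passing to subsequences shows that the suprema are attained and that $\Gamma$ is u.s.c. In that case, let $y(s)\in S$ be a profile whose $i$-th component attains $\Gamma_i(s)$ for each $i$.

*(c)⇒(d).* We construct bounded solutions of class R with $\theta_i\equiv0$. They are also of class F. Given $b$, let $z_j$ be a point farthest from $q_j^*$ in $\{q_j\in S_j:|q_j-q_j^*|\le b\}$. For $y\in S$, consider

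$$q=z\ \text{ on }[-T,0],\qquad q=y\ \text{ on }(0,r],\qquad q=q^*\ \text{ on }(r,\infty).\tag{A.2}$$

For $t>r$ we use the expectations $q^*$. For $t\in(0,r]$, the window contains $t-T\le0$, so every expectation within distance $b$ of the equilibrium is consistent. Thus (A.2) is a solution of class B whenever each $y_i$ is a best reply to such expectations. Since $\beta(b,0)<\infty$, the operator $\Gamma$ is finite.

Let $s\in Z(0)$. Then $s_j\le|y_j(s)-q_j^*|$ for all $j$, so

$$q\equiv y(s)\ \text{ is a solution of every class, for all }(\Theta,r,T).\tag{A.3}$$

Attractivity gives $y(s)=q^*$, and hence $s=0$.

Let $s\in Z(b)$. The expectations that produce $y(s)$ deviate in component $j$ by at most $s_j\le\max\{b,|y_j(s)-q_j^*|\}$. The window of class R contains both $t-T$ and $t$. Hence (A.2) with $y=y(s)$ is a solution of class R, and $s_j\le\max\{b,\beta(b,0)\}$.

*(d)⇒(a).* If $\Gamma_i(b\mathbf 1)=\infty$, the $i$-th component of $b\mathbf 1$ could be raised without bound inside $Z(b)$. So $\Gamma$ is finite, and hence admissible. Take $\sigma$ from Lemma A.2 and define

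$$\alpha_0(\rho)=\max_i\sigma_i^{-1}\big(\Gamma_i(\sigma(\rho))\big),\qquad\alpha(\rho)=\rho-\min_{u\ge0}\{u-\alpha_0(u)+|u-\rho|\}.$$

The function $\alpha_0$ is u.s.c., $\alpha_0(0)=0$, and $\alpha_0(\rho)<\rho$ for $\rho>0$. The minimum is therefore attained, is positive for $\rho>0$, and is 1-Lipschitz in $\rho$. It follows that $\alpha\in\mathcal N$, $\alpha\ge\alpha_0$, and $\alpha(\rho)<\rho$ for $\rho>0$.

Put $\gamma_{ij}=\sigma_i\circ\alpha\circ\sigma_j^{-1}$. For $y\in f_i(q_{-i})$ and $\rho=\max_{j\ne i}\sigma_j^{-1}(|q_j-q_j^*|)$,

$$|y-q_i^*|\le\Gamma_i(\sigma(\rho))\le\sigma_i(\alpha(\rho)),$$

which is (3.1). A cycle of length $l$ composes to $\sigma_{i_1}\circ\alpha^{(l)}\circ\sigma_{i_1}^{-1}$, which gives (3.2).

*The estimate.* Lemma A.1 with $G=\Gamma$ gives (3.5). For $\Theta=0$, let $p^k=\Gamma^{(k)}(p(b))$. Set $q=z$ on $[-T,0]$ and $q=y(p^k)$ on $(kT,(k+1)T]$. On $(0,T]$ the expectations are consistent because $p^0\in Z(b)$. On each later interval they are consistent because the deviations at time $t-T$ equal $p^k$. This solution attains equality. ◁

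**Proof of Corollary 3.2:** One direction is contained in (b). For the other, the proofs above that $\Gamma$ is finite and that $Z(0)=\{0\}$ used only solutions of class B. If the ranges are bounded, then $\Gamma$ is bounded, and so is $Z(b)$.

Let $n=2$ and $s\in Z(b)$. If both components exceeded $b$, then $s$ would be a non-zero element of $Z(0)$. So, say, $s_1\le b$, and then $s_2\le\max\{b,\Gamma_2(b\mathbf 1)\}$. Thus (d) holds in both cases. ◁

**Proof of Theorem 4.1:** The operator $L$ is continuous, monotone, positively homogeneous and subadditive. We need two standard facts of Perron–Frobenius type. First,

$$L(s)\ge\lambda s,\quad 0\ne s\ge0\quad\Longrightarrow\quad\mu\ge\lambda.\tag{A.4}$$

Indeed, suppose that $L(u)\le\lambda_1u$ with $u\gg0$. Scale $s$ so that $s\le u$, with equality in some component. That component gives $\lambda\le\lambda_1$.

Second, for $\varepsilon>0$, Brouwer's theorem gives $s^\varepsilon\gg0$ in the unit simplex with $L(s^\varepsilon)+\varepsilon\mathbf 1=\lambda_\varepsilon s^\varepsilon$. Here $\lambda_\varepsilon\ge\mu$. Taking a cluster point as $\varepsilon\to0$ and using (A.4), we obtain

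$$L(\bar s)=\mu\bar s\quad\text{for some } 0\neq\bar s\ge0.\tag{A.5}$$

If $\mu<1$, choose $\lambda<1$ and $s\gg0$ with $L(s)\le\lambda s$. By (S), the functions $\gamma_{ij}(\rho)=\lambda s_i\rho/s_j$ are gains, and they satisfy (3.2).

If $\mu\ge1$, choose for each $i$ a tuple and a vector $v$ attaining $L_i(\bar s)$, and a unit vector $e_i\in\mathbb R^{k_i}$. The game with $S_i=\mathbb R^{k_i}$, $q^*=0$ and

$$f_i(q_{-i})=\frac{\sum_{j\ne i}v'A_jq_j}{v'Hv}\,e_i$$

satisfies (S) and has $\Gamma(\bar s)=\mu\bar s\ge\bar s$. In a projected affine game with an interior equilibrium, $\Gamma=L$ near zero, so a small multiple of $\bar s$ lies in $Z(0)$. In both cases, (A.3) gives a constant solution different from $q^*$. ◁

**Proof of Theorem 4.2:** For a tuple and $s\ge0$, put

$$\Lambda=\max_{|v|=1}\frac{\sum_js_j|A_j'v|}{v'Hv},\qquad\Phi(X)=\sum_js_j\sqrt{\operatorname{tr}(A_j'XA_j)},\qquad\hat\Lambda=\max_{X\in\mathcal D}\frac{\Phi(X)}{\operatorname{tr}(HX)}.$$

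Let $\hat L_i(s)$ be the maximum of $\hat\Lambda$ over $\mathcal A_i$. For fixed $s\gg0$, eliminating $z$ shows that (4.2) is solvable for the tuple exactly when

$$\inf_{w\gg0}\ \max_{X\in\mathcal D}\Big[\sum_j\Big(w_j+\frac{s_j^2}{w_j}\operatorname{tr}(A_j'XA_j)\Big)-2\lambda s_i\operatorname{tr}(HX)\Big]<0.$$

The bracket is convex in $w$ and affine in $X$, and $\mathcal D$ is compact. By the minimax theorem, the condition is $\hat\Lambda<\lambda s_i$. So $\nu$ is obtained from $\hat L$ as $\mu$ is from $L$ in (4.1), and it suffices to compare $\hat\Lambda$ with $\Lambda$. Taking $X=vv'$ gives $\Lambda\le\hat\Lambda$. Clearly $\hat L(s)\le Ns$, which gives the bound by the spectral radius.

For every vector $\xi$,

$$|\xi|\sum_js_j|A_j'\xi|\le\Lambda\,\xi'H\xi.\tag{A.6}$$

Suppose that a random vector $\xi$ satisfies $\mathbb E|a'\xi|\ge c\sqrt{a'Xa}$ for all $a$. Jensen's inequality, applied to the vector of absolute values of the entries of $A_j'\xi$, then gives

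$$\mathbb E|A_j'\xi|\ge c\sqrt{\operatorname{tr}(A_j'XA_j)}.\tag{A.7}$$

Below we write $X=\sum_l\lambda_le_le_l'$, with orthonormal $e_l$ and $\lambda_1\ge\lambda_2\ge\dots$

*(i)* Let $\xi=\sum_l\sqrt{\lambda_l}\,\epsilon_le_l$, with independent uniform signs $\epsilon_l$. Then $|\xi|=1$ and $\mathbb E\xi\xi'=X$. Szarek's inequality [18] states that $\mathbb E|\sum_la_l\epsilon_l|\ge|a|/\sqrt2$. So (A.6) and (A.7) give

$$\Phi(X)\le\sqrt2\,\Lambda\operatorname{tr}(HX).\tag{A.8}$$

*(ii)* Adding zero rows, we may assume that every order is $d$. Let $\xi=\sqrt d\,X^{1/2}u$, with $u$ uniform on the sphere. Then (A.7) holds with $c=1/\kappa_d$, and $\mathbb E|\xi|\le1$. Since $\sum_js_j|A_j'\xi|\le\Lambda|\xi|$, we obtain $\Phi(X)\le\kappa_d\Lambda$.

For optimality, take non-zero $a_1,\dots,a_m\in\mathbb R^d$ and positive $\beta_1,\dots,\beta_m$. Form two groups of $m$ players with action sets $\mathbb R^d$. Couple the $i$-th player of one group with the $j$-th player of the other, in both directions, by the matrix $a_la_l'/\beta_l$, where $l\equiv i+j\pmod m$. There is no coupling within a group. With these coupling matrices $A_{ij}$, the payoffs

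$$\pi_i=-\tfrac12|q_i|^2+\sum_{j\ne i}q_i'A_{ij}q_j$$

define a potential game, because $A_{ji}=A_{ij}'$. Each player meets each $a_l$ once. So $\mathbf 1$ is an eigenvector of $L$, and (4.1) and (A.4) give

$$\mu=\max_{|v|=1}\sum_l\frac{|a_l|}{\beta_l}\,|a_l'v|.\tag{A.9}$$

Now take $\beta_l=1$ and unit vectors $a_l$ that become equidistributed as $m\to\infty$. The averages $m^{-1}\sum_l|a_l'v|$ are equicontinuous in $v$, so $\mu/m\to\mathbb E|u_1|$. The choice $X=I/d$, together with (A.4) for $\hat L$, gives $\nu\ge m/\sqrt d$. Hence $\nu/\mu\to\kappa_d$.

*(iii)* In the commuting case, take $v_l=\sqrt{X_{ll}}$ in a common orthonormal eigenbasis. Then $vv'$ gives the same ratio as $X$.

In the other case we use the rank argument of [15]. Call the two blocks $A_1,A_2$. Maximize $\operatorname{tr}(A_2'YA_2)$ over all $Y\in\mathcal D$ with $\operatorname{tr}(A_1'YA_1)=\operatorname{tr}(A_1'XA_1)$. The maximum is attained at an extreme point $Y$. If its rank were at least two, the symmetric matrices supported on its range would have dimension at least three. One of them would preserve both linear constraints, contradicting extremality. So $Y=vv'$, and $\Phi(Y)\ge\Phi(X)$. ◁

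**Proof of Theorem 2.2:** By (2.2), the game is projected affine. The matrix $A_{ij}A_{ij}'$ is diagonal, with entry $R_{im}^2$ for $m\in M_i\cap M_j$ and zero otherwise. Hence (2.5) is (4.2) with $\lambda=1$ and $z$ eliminated, and it is solvable exactly when $\nu<1$. Apply Theorems 4.2(iii) and 4.1. ◁

For Theorem 4.3 we strengthen the relaxation. Fix a tuple and $s\ge0$. Consider polynomials in $v\in\mathbb R^d$ and $u_j\in\mathbb R^{k_j}$, and let $\Psi=\sum_js_j\,v'A_ju_j$. A *pseudo-expectation of degree $2l$* is a linear functional $\mathcal E$ on the polynomials of degree at most $2l$ such that

- $\mathcal E[1]=1$, and $\mathcal E[g^2]\ge0$ for $\deg g\le l$;
- $\mathcal E[g(|v|^2-1)]=\mathcal E[g(|u_j|^2-1)]=0$ for $\deg g\le2l-2$.

**Lemma A.3:** *Let $0<\eta<1/4$ and $h=\lceil2\eta^{-5}\rceil$. Let $\Lambda_h$ be the supremum of $\mathcal E[\Psi]/\mathcal E[v'Hv]$ over all pseudo-expectations of degree $2h+2$. Then*

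$$\Lambda\le\Lambda_h\le c_\eta\Lambda,\qquad c_\eta=\frac1{\sqrt{2/\pi}-\sqrt{2\eta}}+\sqrt{2\eta}.$$

The degree depends neither on the dimensions nor on the condition number of $H$.

**Proof:** Point evaluations give $\Lambda\le\Lambda_h$. For any pseudo-expectation of degree at least two, $X=\mathcal E[vv']$ lies in $\mathcal D$. The Cauchy–Schwarz inequality gives

$$\mathcal E[\Psi]\le\Phi(X).\tag{A.10}$$

Call $X$ *good* if $d=1$ or $\lambda_2\le\eta$, and *bad* otherwise.

*Step 1: rounding a good matrix.* Let

$$\xi=\sqrt{\lambda_1}\,\epsilon\,e_1+\sum_{l\ge2}\sqrt{\lambda_l}\,g_le_l,$$

with a uniform sign $\epsilon$ and standard Gaussians $g_l$, all independent. Then $\mathbb E\xi\xi'=X$ and

$$\mathbb E(|\xi|-1)^2\le\mathbb E(|\xi|^2-1)^2=2\sum_{l\ge2}\lambda_l^2\le2\eta.$$

Let $g,g_1$ be independent standard Gaussians. The function $\psi(t)=\mathbb E|\sqrt t+\varsigma g|$ is concave, because its derivative $\mathbb P(|\varsigma g|\le\sqrt t)/(2\sqrt t)$ is non-increasing. Therefore, for real $m$ and $\varsigma$,

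$$\mathbb E|m\epsilon+\varsigma g|=\psi(m^2)\ge\mathbb E\psi(m^2g_1^2)=\sqrt{2/\pi}\,\sqrt{m^2+\varsigma^2}.$$

So (A.7) holds with $c=\sqrt{2/\pi}$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[|\xi|\,|A_j'\xi|\big]\ge\big(\sqrt{2/\pi}-\sqrt{2\eta}\big)\sqrt{\operatorname{tr}(A_j'XA_j)}.$$

Together with (A.6), this gives

$$\Phi(X)\le\frac{\Lambda\operatorname{tr}(HX)}{\sqrt{2/\pi}-\sqrt{2\eta}}\qquad\text{for good }X.\tag{A.11}$$

*Step 2: splitting a bad matrix.* Let $\mathcal E$ have degree $2l\ge4$ and a bad matrix $X$. In the eigenbasis of $X$, put $\chi_1=v_1^2-v_2^2$ and $\chi_2=2v_1v_2$. Write $V(\chi)=\mathcal E[\chi^2]-\mathcal E[\chi]^2$. Then

$$V(\chi_1)+V(\chi_2)=\mathcal E[(v_1^2+v_2^2)^2]-(\lambda_1-\lambda_2)^2\ge4\lambda_1\lambda_2.$$

Choose $\chi\in\{\chi_1,\chi_2\}$ with $V=V(\chi)\ge2\eta^2$. The forms $w_\pm=\frac12|v|^2\pm\frac14\chi$ are positive definite, so they are sums of squares of linear forms. Hence $t_\pm=\mathcal E[w_\pm]>0$, and

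$$\mathcal E_\pm[g]=\mathcal E[w_\pm g]/t_\pm$$

are pseudo-expectations of degree $2l-2$. We have $t_++t_-=1$, and $\mathcal E=t_+\mathcal E_++t_-\mathcal E_-$ up to that degree.

Moreover, $\mathcal E_\pm[\chi]-\mathcal E[\chi]=\pm V/(4t_\pm)$, and the matrix of $\chi$ has Frobenius norm $\sqrt2$. With $X_\pm=\mathcal E_\pm[vv']$, it follows that

$$\sum_\pm t_\pm\|X_\pm\|_F^2-\|X\|_F^2=\sum_\pm t_\pm\|X_\pm-X\|_F^2\ge\frac{V^2}{32}\Big(\frac1{t_+}+\frac1{t_-}\Big)\ge\frac{\eta^4}2.\tag{A.12}$$

*Step 3: iteration.* Start from $\mathcal E$ of degree $2h+2$, with matrix $X$. In each of $h$ rounds, split every current functional whose matrix is bad. On quadratic polynomials, this writes $\mathcal E$ as a convex combination $\sum_at_a\mathcal E_a$, with matrices $X_a$.

Let $\varpi$ be the total weight of the bad $X_a$. In every round, functionals of total weight at least $\varpi$ were split. The weighted mean of the squared Frobenius norms stays in $[0,1]$. So (A.12) gives $h\varpi\eta^4/2\le1$, and hence $\varpi\le\eta$.

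The Cauchy–Schwarz inequality for each $j$, followed by (A.8), gives

$$\sum_{a\text{ bad}}t_a\Phi(X_a)\le\sqrt\varpi\,\Phi(X)\le\sqrt{2\eta}\,\Lambda\operatorname{tr}(HX).$$

Apply (A.10) to each $\mathcal E_a$, and bound the good terms by (A.11). The result is $\mathcal E[\Psi]\le c_\eta\Lambda\operatorname{tr}(HX)$. ◁

**Proof of Theorem 4.3:** *The test.* Given $c>\sqrt{\pi/2}$, fix $\eta$ and a rational $\delta>0$ with $c_\eta\le(1-2\delta)c$.

We first check that $\Lambda_h$ can be approximated in polynomial time. Call a monomial *reduced* if the last coordinate of each of the vectors $v,u_j$ has exponent at most one in it. The reduced monomials are linearly independent on the product of spheres, and reduction by the sphere equations does not raise degrees.

A pseudo-expectation is thus given by its values on polynomially many reduced monomials, all in $[-1,1]$. Apart from $\mathcal E[1]=1$, the only constraint is positive semidefiniteness of the reduced moment matrix. The uniform measure gives a positive definite moment matrix with rational entries of polynomial length. So the feasible set contains a known ball of radius $2^{-\mathrm{poly}}$.

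The ellipsoid method [10] therefore computes $\max_{\mathcal E}\mathcal E[\Psi-\lambda v'Hv]$ to any polynomial number of bits in polynomial time. This function of $\lambda$ vanishes at $\Lambda_h$ and decreases at rate at least $\lambda_{\min}(H)$, so bisection approximates $\Lambda_h$. By Lemma A.3, from an integer vector $s\ge0$ we can thus compute in polynomial time an integer vector $s^+$ with

$$L(s)\le s^+\le c_\eta L(s)+2\cdot\mathbf 1.\tag{A.13}$$

Compute an integer $M\ge1$ of polynomial length with $c_\eta L(\mathbf 1)\le M\mathbf 1$. Put $D=M/\delta$ and $K=\lfloor4D^n/\delta\rfloor+1$. Let $\ell$ be the least integer with $(1-\delta)^\ell D^n\le1/2$. Starting from $s^0=K\mathbf 1$, apply (A.13) $\ell$ times, and accept exactly when $s^\ell\ll K\mathbf 1$. Both $\ell$ and the lengths of the iterates are polynomial.

If the test accepts, then $L^{(\ell)}(\mathbf 1)\ll\mathbf 1$. Normalize $\bar s$ in (A.5) so that its largest component is $1$. Then $\mu^\ell\bar s\ll\mathbf 1$, so $\mu<1$.

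Conversely, let $\mu<1/c$, and choose $\bar u\gg0$ with $c_\eta L(\bar u)\le(1-2\delta)\bar u$. Order the components of $\bar u$ increasingly. Define $u$ by setting the smallest component to $1$ and replacing each ratio of consecutive components by its minimum with $D$. Then

$$\mathbf 1\le u\le D^n\mathbf 1,\qquad u_j/u_i\le\bar u_j/\bar u_i+1/D\quad\text{for all }i,j.$$

By monotonicity, homogeneity and subadditivity,

$$c_\eta L_i(u)/u_i\le1-2\delta+M/D=1-\delta.$$

Induction in (A.13) now gives $s^l\le((1-\delta)^lK+2/\delta)\,u$. Hence $s^\ell\le(K/2+2D^n/\delta)\mathbf 1\ll K\mathbf 1$, and the test accepts.

*The lower bound.* By [6, Theorem 1.3], it is NP-hard to approximate

$$J=\max_{|v|=1}\sum_{l=1}^m|a_l'v|,$$

for given $a_1,\dots,a_m\in\mathbb Q^d$, within any fixed ratio smaller than $\sqrt{\pi/2}$. We may assume that all $a_l\ne0$.

Suppose that a polynomial-time test with loss $c<\sqrt{\pi/2}$ exists. Fix a rational $\varepsilon\in(0,1)$ with $c(1+\varepsilon)^2<\sqrt{\pi/2}$. Choose rationals $\beta_l\in[|a_l|,(1+\varepsilon)|a_l|]$, and form the potential game of (A.9). Its value $\mu$ satisfies $J/(1+\varepsilon)\le\mu\le J$.

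Let $t_0$ be half the largest absolute entry of the $a_l$, so that $t_0\le\mu\le2md\,t_0$. For $k=0,1,\dots$, run the test with all coupling matrices divided by $t_k=t_0(1+\varepsilon)^k$. It rejects for $k=0$ and accepts after $O(\log(2md))$ runs. At the first acceptance,

$$\mu<t_k\le c(1+\varepsilon)\mu.$$

This determines $J$ within the ratio $c(1+\varepsilon)^2$ in polynomial time, so P = NP. ◁
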